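# Row Sparsity Thresholds for Optimized Sensing Matrices: Tight Frames and the Welch Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong, Li, Zhu and Li optimize an $M\times N$ sensing matrix with at most $\kappa$ non-zero entries per row, so that the equivalent dictionary approaches a tight frame or an equiangular tight frame. We study how small $\kappa$ can be before these targets go out of reach.

For the tight frame target without regularization, $\kappa=\lfloor M/2\rfloor+1$ attains the dense optimum whenever the dictionary has stable rank at least a large constant times $M$. For almost every dictionary, no smaller $\kappa$ does. For Gaussian dictionaries with proportional dimensions, falling below this threshold by a fixed fraction raises the objective by order $M$ with high probability. With regularization, almost every dictionary whose dense optimum has rank $M$ needs $\kappa\ge N-(M-1)/2$.

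For the identity dictionary and all $M<N\le M^2$, we show that $\kappa$ of order $N/\sqrt M$ is necessary and sufficient for coherence within a constant factor of the Welch bound. For $N=M+1$, the least $\kappa$ with which a real matrix attains that bound is $(1+o(1))\sqrt{2N}$.

**Keywords:** Compressive sensing, sparse sensing matrix, mutual coherence, tight frame, Cholesky factorization, paving.

## 1. Introduction

A compressive sensing system measures a signal $x\in\mathbb R^N$ that has a sparse representation in a dictionary $\bar\Psi\in\mathbb R^{N\times L}$. Its sensing matrix $\bar\Phi\in\mathbb R^{M\times N}$ can be fitted to the dictionary by moving the Gram matrix of the *equivalent dictionary* $\bar\Phi\bar\Psi$ towards a target [2, 3]. The resulting matrices are usually dense.

Hong, Li, Zhu and Li [1] lower the sensing cost by taking $\bar\Phi=\Phi A$, where $A$ is a fast base matrix and $\Phi$ has at most $\kappa$ non-zeros per row. They use two targets, corresponding to tight frames and to equiangular tight frames (ETFs). They prove convergence to a stationary point, and their experiments show performance close to that of dense designs. We ask for which $\kappa$ any algorithm could match the dense design.

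Earlier work gives partial answers. The sparsest unit-norm tight frames in a fixed orthonormal basis are studied in [4]. For a general dictionary, whitening $M$ coordinates gives a tight frame with $\kappa=M$, and we know of no better earlier bound. Factorizations with sparse rows are also studied under the names factor width and factor width rank [5, 6].

For coherence, Steiner ETFs [7] and DeVore's matrices [8] are sparse and have small coherence, and [9] gives lower bounds on column sparsity. A coherence bound for a different budget, on Fourier readouts, appears in [10]. When $N/M$ is close to one, the order of the optimal coherence is known without a sparsity constraint [11].

This paper makes the following contributions. All matrices are real, and "dictionary" refers to $\Psi=A\bar\Psi$.

- We find the exact threshold $\lfloor M/2\rfloor+1$ for the unregularized tight frame design. The upper bound holds for every dictionary of stable rank at least $CM$, and the lower bound for almost every dictionary. The stable rank assumption is optimal up to the constant.
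- We show that the loss below the threshold is of order $M$ for Gaussian dictionaries with proportional dimensions. We also show that regularization generically raises the threshold to at least $N-(M-1)/2$, provided the dense optimum has rank $M$.
- For $\Psi=I$, we give a row-sparse Welch bound. It is attained up to a constant when $N\le M^2$ and $\kappa\ge\max\{N/M,\,3\sqrt{M/(N-M)}\}$. We also find the row sparsity of the regular simplex, including the leading constant.

Section 2 recalls the design problem and two known theorems. Sections 3 and 4 treat the two targets, and Section 5 concludes. Proofs are in the appendices.

## 2. Preliminaries

We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change between occurrences. The *stable rank* of $\Psi$ is $\operatorname{sr}(\Psi)=\|\Psi\|_F^2/\|\Psi\|^2$. The set of $M\times N$ matrices with at most $\kappa$ non-zeros in each row is $\mathcal S_\kappa$. Throughout, $2\le M\le N\le L$.

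### 2.1. Mutual Coherence

For a matrix $D$ without zero columns, $\mu(D)$ is the largest absolute inner product between two distinct normalized columns. If $D$ is $M\times L$ with $L>M$, the Welch bound [12] states that
$$
\mu(D)\ge\underline\mu:=\sqrt{\frac{L-M}{M(L-1)}}.
$$
Equality holds exactly when the normalized columns form an ETF.

### 2.2. The Row-Sparse Design Problem

With the identity as target, the problem in [1] is to minimize
$$
f_\lambda(\Phi)=\|I_L-\Psi^{\mathrm T}\Phi^{\mathrm T}\Phi\Psi\|_F^2+\lambda\|\Phi\|_F^2
$$
over $\mathcal S_\kappa$. Put $S=\Psi\Psi^{\mathrm T}$. Then
$$
f_0(\Phi)=L-M+\|I_M-\Phi S\Phi^{\mathrm T}\|_F^2. \tag{1}
$$
If $\operatorname{rank}\Psi\ge M$, the dense minimum of $f_0$ is $L-M$. It is attained exactly when $\Phi S\Phi^{\mathrm T}=I$, that is, when $\Phi\Psi$ is a Parseval tight frame. Let $\kappa_0(\Psi)$ be the least $\kappa$ for which $\mathcal S_\kappa$ contains such a matrix.

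### 2.3. Two Selection Theorems

**Paving** [13]. *For every $\epsilon>0$ there is an integer $r(\epsilon)$ with the following property. The indices of any square matrix $Y$ with zero diagonal can be split into at most $r(\epsilon)$ parts whose principal submatrices have norm at most $\epsilon\|Y\|$.*

This is proved in [13] for complex Hermitian matrices. The general case follows by paving the Hermitian and skew-Hermitian parts and intersecting the partitions.

**Row selection** [14, 15]. *Every non-zero matrix $\Psi$ has at least $c\operatorname{sr}(\Psi)$ non-zero rows which, after scaling to unit length, form a matrix of norm at most $C$.*

## 3. Sparsity Threshold for Tight Frames

### 3.1. A Balanced Cholesky Factorization

A Cholesky factor has up to $M(M+1)/2$ non-zeros, but one of its rows is generally full. For a matrix close to the identity, the non-zeros can be spread evenly.

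**Lemma 1.** *There is an absolute constant $c_0\in(0,1)$ such that every symmetric $X\in\mathbb R^{M\times M}$ with $\|X-I\|\le c_0$ equals $\Phi^{\mathrm T}\Phi$ for an $M\times M$ matrix $\Phi$ with at most $\lfloor M/2\rfloor+1$ non-zeros per row.*

The proof, in Appendix A, places the indices on a circle, where all distances are at most $\lfloor M/2\rfloor$. Unrolling the circle turns $X$ into a periodic band operator, which we factor as in the matrix Fejér–Riesz theorem [16]. To keep this operator positive we must bound a triangular truncation. Paving gives an ordering for which the bound is independent of $M$, an idea due to Oswald and Zhou [17].

### 3.2. The Threshold

**Theorem 1 (Exact threshold).** *There is an absolute constant $C$ such that the following hold.*

*(P1) If $\operatorname{sr}(\Psi)\ge CM$, then $\kappa_0(\Psi)\le\lfloor M/2\rfloor+1$.*

*(P2) For Lebesgue almost every $\Psi\in\mathbb R^{N\times L}$, we have $\kappa_0(\Psi)\ge\lfloor M/2\rfloor+1$.*

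*(P3) If $\operatorname{rank}\Psi\ge M$, then $\kappa_0(\Psi)\le M$. For all $M\le N\le L$, equality holds on a non-empty open set of dictionaries with $\operatorname{sr}(\Psi)>M-1$.*

The proof is in Appendix B. The assumption of (P1) holds if $S$ has condition number at most $N/(CM)$, and an orthogonal base matrix does not affect it. By (P3), it cannot be weakened to $\operatorname{sr}(\Psi)>M-1$.

The proof of (P2) uses only the total number of non-zeros. This bears on the comparison in [1] between a budget per row and a budget for the whole matrix. Generically, the least total budget is $M(M+1)/2$. Dividing it equally among the rows costs only rounding under (P1), but can cost a factor of nearly two in general.

### 3.3. Loss Below the Threshold and the Effect of Regularization

Statement (P2) excludes only exact solutions. The next result excludes approximate ones.

**Theorem 2 (Gaussian dictionaries).** *Let $\Psi$ have independent $\mathcal N(0,1/L)$ entries, and let $M\to\infty$. The following hold with probability tending to one.*

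*(P1) If $L\ge CM$, then $\kappa_0(\Psi)=\lfloor M/2\rfloor+1$.*

*(P2) Fix $a\ge1$ and $0<\delta<1/2$. If $L\le aM$ and $\kappa\le(\frac12-\delta)M$, then*
$$
\inf_{\Phi\in\mathcal S_\kappa}f_0(\Phi)\ge L-M+c(a,\delta)M,\qquad c(a,\delta)>0 .
$$

For $\lambda>0$, the dense minimizer is generically unique up to an orthogonal factor on the left. This leaves much less room for zeros.

**Theorem 3 (Regularized design).** *Fix $\lambda>0$. For almost every $\Psi$ such that the $M$th largest eigenvalue of $S$ exceeds $\lambda/2$, the dense minimum of $f_\lambda$ is attained in $\mathcal S_\kappa$ only if $\kappa\ge N-(M-1)/2$.*

The eigenvalue condition says that the dense minimizer has rank $M$. Both theorems are proved in Appendix C. They concern the design objective, so they do not conflict with the recovery experiments of [1].

## 4. Sparsity Threshold for the Welch Bound

In this section $\Psi=I$ and $L=N>M$. This is the case of an orthonormal dictionary whose transpose serves as the base matrix.

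### 4.1. A Row-Sparse Welch Bound

For $\kappa\ge N/M$, let $\mu^*(M,N,\kappa)$ be the infimum of $\mu(\Phi)$ over matrices in $\mathcal S_\kappa$ without zero columns. Define
$$
\underline\mu_\kappa=\underline\mu\,\max\Big\{1,\frac{N}{\kappa\sqrt M}\Big\}.
$$

**Theorem 4 (Optimal coherence).** *Let $\kappa\ge N/M$.*

*(P1) $\mu^*(M,N,\kappa)\ge\underline\mu_\kappa$.*

*(P2) If $N\le M^2$ and $\kappa\ge3\sqrt{M/(N-M)}$, then $\mu^*(M,N,\kappa)\le C\underline\mu_\kappa$.*

*(P3) For every fixed $\rho>1$,*
$$
\limsup_{\kappa\to\infty}\ \limsup_{M\to\infty}\ \kappa\,\mu^*(M,\lfloor\rho M\rfloor,\kappa)\le
\gamma(\rho):=\frac{\rho-1+\sqrt{(\rho-1)(\rho+3)}}2 .
$$

Any $\kappa\ge3N/\sqrt M$ meets both conditions on $\kappa$. Hence, for all $M<N\le M^2$, the threshold for coherence $O(\underline\mu)$ has order $N/\sqrt M$.

The lower bound is Welch's argument combined with a count of column pairs. Statement (P2) follows from [8] when $N/M$ is bounded away from one, so its new content is the uniformity as $N/M\to1$.

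In the limit taken in (P3), the lower bound on $\kappa\mu^*$ is $\sqrt{\rho(\rho-1)}$. Since $\rho=\gamma+1/(1+\gamma)$,
$$
\frac{\gamma^2}{\rho(\rho-1)}=\frac{(1+\gamma)^2}{1+\gamma+\gamma^2}\le\frac43 .
$$
The two bounds therefore differ by a factor of at most $2/\sqrt3$, and their ratio tends to one as $\rho\to1$ or $\rho\to\infty$.

A Steiner ETF has $\kappa\mu=\rho$, whereas $\gamma(\rho)<\rho$. Thus direct sums of large Steiner ETFs do not minimize coherence for their row sparsity. At $\rho=2$, the constant improves from $2$ to $(1+\sqrt5)/2$.

### 4.2. The Sparsest Regular Simplex

For $N=M+1$, an ETF is a regular simplex up to column signs. The usual Helmert, Haar and Hadamard realizations all have a full row. The total number of non-zeros in such orthogonal systems was studied in [18]. We determine the optimal maximum per row.

**Theorem 5 (Simplex).** *Let $\kappa_\triangle(N)$ be the least $\kappa$ for which an $(N-1)\times N$ matrix with at most $\kappa$ non-zeros per row attains the Welch bound. Then*
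$$
\sqrt{2N}\le\kappa_\triangle(N)\le\sqrt{2N}+O(N^{1/4}\log^2N).
$$

In particular, the vectors in $\mathbb R^N$ with coordinate sum zero have an orthonormal basis whose supports all have size at most $(1+o(1))\sqrt{2N}$.

The construction starts from a sparse factorization with too many rows and removes the surplus by combining rows. The same device handles redundancy near one in Theorem 4. Theorems 5 and 4 are proved in Appendices D and E.

## 5. Conclusions

For the unregularized tight frame design of [1], the row sparsity threshold is exactly $\lfloor M/2\rfloor+1$ for generic dictionaries of stable rank at least $CM$. For the identity dictionary with $M<N\le M^2$, the threshold for reaching the Welch bound up to a constant has order $N/\sqrt M$.

Several limitations remain. The constant in Theorem 1 is too large to cover the dimensions simulated in [1]. The matrix constructed there reads only $M$ coordinates of $Ax$, and we claim no recovery guarantee for it. We have not shown that Theorem 3 is sharp, and we have not closed the gap between $\sqrt{\rho(\rho-1)}$ and $\gamma(\rho)$.

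## Appendix A. Proof of Lemma 1

Let $r=r(1/2)$ be the paving constant, and set $c_0=1/(16r+6)$.

**Step 1: triangular truncation.** We claim that the indices of a zero-diagonal square matrix $Y$ can be ordered so that its lower triangular part has norm at most $2r\|Y\|$.

We use induction on the size and may assume $Y\ne0$. Pave $Y$ with $\epsilon=1/2$. Every part is a proper subset, so it can be ordered by induction. List the parts consecutively. The entries below the diagonal blocks form at most $r$ submatrices of $Y$ and contribute at most $r\|Y\|$. The triangular parts of the diagonal blocks form a block diagonal matrix of norm at most $2r\|Y\|/2$. This proves the claim.

For an arbitrary square $Y$, subtract its diagonal first. We obtain an ordering whose lower triangular part, diagonal included, has norm at most $(4r+1)\|Y\|$.

Put $p=\lfloor M/2\rfloor$ and $h=M-p-1\le p$. Let $T$ agree with $X$ at the positions $i-j>p$ and vanish elsewhere. Apart from zero rows and columns, $T$ is the lower triangular part of
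$$
Y(a,b)=X(p+1+a,\,b),\qquad 1\le a,b\le h.
$$
The row and column indices of $X$ used here are disjoint, so $\|Y\|\le\|X-I\|\le c_0$. Reordering both index sets as above, we may assume
$$
\|T\|\le(4r+1)c_0 .
$$

**Step 2: unrolling.** Let $\tilde X$ be the block tridiagonal operator on $\ell_2(\mathbb Z)$ with diagonal blocks $X-T-T^{\mathrm T}$, superdiagonal blocks $T$ and subdiagonal blocks $T^{\mathrm T}$. It commutes with translation by $M$.

Non-zero entries of the diagonal blocks lie within distance $p$ of the main diagonal. Those of the other blocks lie within distance $M-p-1\le p$. Hence
$$
\tilde X(i,j)=0\ \text{ if }|i-j|>p,
\qquad
\sum_{t\in\mathbb Z}\tilde X(i,j+tM)=X(i,j)\ \text{ for }1\le i,j\le M. \tag{2}
$$
The operator $\tilde X$ differs by at most $4\|T\|$ in norm from the block diagonal operator with blocks $X$. Therefore
$$
\tilde X\succeq\big(1-c_0-(16r+4)c_0\big)I=c_0I .
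$$

**Step 3: factorization.** Let $y_j=\tilde X^{1/2}e_j$, and let $\mathcal H_m$ be the closed span of $\{y_j:j\le m\}$. The operator $\tilde X^{1/2}$ is bounded and invertible. So these spaces have trivial intersection and dense union, and $\mathcal H_{m-1}$ has codimension one in $\mathcal H_m$.

Let $q_m\in\mathcal H_m$ be the unit vector orthogonal to $\mathcal H_{m-1}$ with $\langle q_m,y_m\rangle>0$. The $q_m$ form an orthonormal basis, so the matrix $R(m,j)=\langle q_m,y_j\rangle$ satisfies $R^{\mathrm T}R=\tilde X$. Translation invariance gives $R(m+M,j+M)=R(m,j)$.

If $j<m$, then $R(m,j)=0$ by construction. If $j>m+p$, then $y_j\perp\mathcal H_m$ by (2), and again $R(m,j)=0$. So each row of $R$ has at most $p+1$ non-zeros.

**Step 4: folding.** For $1\le m,j\le M$, set $\Phi(m,j)=\sum_tR(m,j+tM)$. Each row of $\Phi$ has at most $p+1$ non-zeros. By periodicity and (2),
$$
\begin{aligned}
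(\Phi^{\mathrm T}\Phi)(i,j)
&=\sum_{m=1}^M\sum_{s,t\in\mathbb Z}R(m,i+sM)R(m,j+tM)\\
&=\sum_{t\in\mathbb Z}\sum_{m\in\mathbb Z}R(m,i)R(m,j+tM)=X(i,j).
\end{aligned}
$$
All these sums have finitely many non-zero terms. ∎

## Appendix B. Proof of Theorem 1

**Show (P1).** Row selection gives at least $c\operatorname{sr}(\Psi)$ normalized rows whose Gram matrix has unit diagonal and bounded norm. Pave its off-diagonal part so that every principal block has norm at most $c_0/2$. The number of parts is bounded by an absolute constant. If the constant in the assumption is large enough, some part contains $M$ indices.

Let $\Gamma$ be the Gram matrix of these $M$ normalized rows. Then $\|\Gamma-I\|\le c_0/2$, so $\|\Gamma^{-1}-I\|\le c_0$. Lemma 1 gives a square matrix $\Phi_0$ of the required sparsity with $\Phi_0^{\mathrm T}\Phi_0=\Gamma^{-1}$. Hence $\Phi_0\Gamma\Phi_0^{\mathrm T}=I$.

Absorb the normalization of the rows of $\Psi$ into the columns of $\Phi_0$, and insert zero columns at the other $N-M$ indices. The resulting matrix satisfies $\Phi S\Phi^{\mathrm T}=I$.

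**Show (P2).** Fix a support pattern with $d<M(M+1)/2$ positions. On pairs $(\Phi,\Psi)$ with $\Phi$ supported in this pattern, consider the map
$$
(\Phi,\Psi)\longmapsto DD^{\mathrm T},\qquad D=\Phi\Psi,
$$
into the symmetric matrices.

If $DD^{\mathrm T}=I$, then $\Phi$ has full row rank. Any variation of $D$ can then be produced by varying $\Psi$. For symmetric $Y$, the variation $YD/2$ changes $DD^{\mathrm T}$ by $Y$ to first order. Thus $I$ is a regular value.

Its preimage is empty or is a manifold of dimension $NL+d-M(M+1)/2<NL$. The projection of this preimage to the space of dictionaries has measure zero. There are finitely many patterns, and $M\lfloor M/2\rfloor<M(M+1)/2$.

**Show (P3).** For the upper bound, select $M$ linearly independent rows of $\Psi$ and orthonormalize them.

For the example, let $P$ be the orthogonal projection onto the row space of an $(M-1)\times N$ Vandermonde matrix with distinct nodes. Its kernel contains no non-zero vector with at most $M-1$ non-zero entries. By compactness, there is $\sigma\in(0,1]$ such that $\phi^{\mathrm T}P\phi\ge\sigma\|\phi\|^2$ for all vectors of this sparsity.

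Put $\eta=\sigma/(M+2)$ and suppose $\|S-P\|<\eta$. If $\Phi\in\mathcal S_{M-1}$ satisfied $\Phi S\Phi^{\mathrm T}=I$, each row would have squared norm at most $1/(\sigma-\eta)$. Then
$$
\|I-\Phi P\Phi^{\mathrm T}\|\le\frac{\eta M}{\sigma-\eta}<1,
$$
which is impossible because $P$ has rank $M-1$.

Choose a dictionary with $S=P+\frac\eta2(I-P)$. All dictionaries sufficiently close to it have full row rank, stable rank greater than $M-1$, and $\|S-P\|<\eta$. ∎

## Appendix C. Proofs of Theorems 2 and 3

We use two standard Gaussian estimates.

- The singular values of an $n\times L$ standard Gaussian matrix, $n\le L$, lie within $\sqrt n+t$ of $\sqrt L$ with probability at least $1-2e^{-t^2/2}$ [19].
- A vector with law $\mathcal N(0,\tau^2I_d)$ lies in any given ball of radius $t\tau\sqrt d$ with probability at most $(\sqrt e\,t)^d$. This follows by bounding its density.

**Proof of Theorem 2.** *Show (P1).* If $C$ is large, the first $M$ rows of $\Psi$ have Gram matrix within $c_0/2$ of $I$ with probability at least $1-2e^{-2M}$. Apply Lemma 1 as in Appendix B. The matching lower bound holds almost surely by Theorem 1(P2).

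*Show (P2).* Let $\mathcal V$ be the set of $M\times L$ matrices with orthonormal rows. Distances between matrices are measured in Frobenius norm. Fix a small $\epsilon\in(0,1)$ and take $M\ge4/\epsilon^2$.

We first show that every fixed $\Phi\in\mathbb R^{M\times N}$ satisfies
$$
\mathbb P\big(\operatorname{dist}(\Phi\Psi,\mathcal V)\le4\epsilon\sqrt M\big)\le C^{ML}\epsilon^{M(M+1)/2}. \tag{3}
$$
Write $\Phi=U\Sigma W$, where $U$ is orthogonal, $\Sigma$ is non-negative and diagonal, and $W$ has orthonormal rows. Then $Z=W\Psi$ has independent $\mathcal N(0,1/L)$ entries. Let $\hat Z$ be $Z$ with its rows normalized.

For unit vectors $z,v$ and $s\ge0$, we have $\|z-v\|\le2\|sz-v\|$. So the event in (3) implies $\operatorname{dist}(\hat Z,\mathcal V)\le8\epsilon\sqrt M$.

The row lengths of $Z$ are independent of $\hat Z$, and $\mathbb E\|Z-\hat Z\|_F^2\le2M/L\le2$. Conditionally on $\hat Z$, we therefore have $\|Z-\hat Z\|_F\le\epsilon\sqrt M$ with probability at least $1/2$. The probability in (3) is thus at most
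$$
2\,\mathbb P\big(\operatorname{dist}(Z,\mathcal V)\le9\epsilon\sqrt M\big).
$$

The set $\mathcal V$ is covered by $(C/\epsilon)^{ML-M(M+1)/2}$ balls of radius $\epsilon\sqrt M$; compare [20]. Indeed, the principal angle decomposition writes each of its elements as
$$
\operatorname{diag}(\pm1,1,\dots,1)\;e^{K}\,[\,I\ \ 0\,]\exp\begin{pmatrix}0&Y\\-Y^{\mathrm T}&0\end{pmatrix},
$$
with $K$ skew-symmetric and $\|K\|,\|Y\|\le\pi$. The exponential is 1-Lipschitz on skew-symmetric matrices, so volumetric nets for $K$ and $Y$ in spectral norm give the cover. Each ball of radius $10\epsilon\sqrt M$ contains $Z$ with probability at most $(C\epsilon)^{ML}$. This proves (3).

Next, for a small absolute constant $\sigma>0$, with probability tending to one,
$$
\|\Psi\|\le3
\quad\text{and}\quad
\|\Psi^{\mathrm T}\phi\|\ge\sigma\|\phi\|\ \text{ for all $\kappa$-sparse }\phi . \tag{4}
$$
For the second inequality, take a $\sigma$-net of the sparse unit vectors with at most $2^N(3/\sigma)^\kappa$ points. Each point satisfies $\|\Psi^{\mathrm T}\phi\|\le4\sigma$ with probability at most $(4\sqrt e\,\sigma)^L$. A union bound suffices, because $N\le L$ and $\kappa\le L/2$.

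Assume (4), and suppose that $\Phi\in\mathcal S_\kappa$ has $f_0(\Phi)\le L-M+\epsilon^2M$. Apply $|s-1|\le|s^2-1|$ to the singular values of $\Phi\Psi$. By (1), we get $\operatorname{dist}(\Phi\Psi,\mathcal V)\le\epsilon\sqrt M$. Then (4) gives $\|\Phi\|_F\le2\sqrt M/\sigma$.

The matrices in $\mathcal S_\kappa$ with this norm bound have a deterministic $\epsilon\sqrt M$-net of size at most $2^{MN}(C/\epsilon)^{M\kappa}$. Some point of the net must satisfy the event in (3). The probability of this is at most
$$
C^{ML}\epsilon^{M(M+1)/2-M\kappa}\le(C^a\epsilon^\delta)^{M^2}.
$$
Choose $\epsilon$ with $C^a\epsilon^\delta\le1/2$ and set $c(a,\delta)=\epsilon^2$. ∎

**Proof of Theorem 3.** For almost every $\Psi$, the matrix $S$ has simple positive eigenvalues $s_1>\dots>s_N$, with unit eigenvectors $v_i$. Putting $X=\Phi^{\mathrm T}\Phi$ and completing the square gives
$$
f_\lambda(\Phi)=\text{const}+\Big\|S^{1/2}XS^{1/2}-\Big(I-\frac\lambda2S^{-1}\Big)\Big\|_F^2 .
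$$
The nearest positive semidefinite matrix of rank at most $M$ is obtained by keeping the $M$ largest positive eigenvalues. If $s_M>\lambda/2$, the optimal $X$ is therefore unique:
$$
X_*=\sum_{i\le M}g(s_i)v_iv_i^{\mathrm T},\qquad g(s)=\frac1s-\frac{\lambda}{2s^2}>0 .
$$

Give $\Psi$ the standard Gaussian law, which has the same null sets as Lebesgue measure. The eigenvalues of $S$ have a joint density, and its eigenvectors may be taken Haar distributed and independent of them. The derivative of $g$ vanishes at only one point.

Hence, on the event $s_M>\lambda/2$, the law of $X_*$ is absolutely continuous on the manifold of positive semidefinite matrices of rank $M$. This manifold has dimension $MN-M(M-1)/2$.

The set $\{\Phi^{\mathrm T}\Phi:\Phi\in\mathcal S_\kappa\}$ is a finite union of polynomial images of $\mathbb R^{M\kappa}$. If $M\kappa<MN-M(M-1)/2$, it meets the manifold in a null set. ∎

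## Appendix D. Proof of Theorem 5

We begin with two tools that are also used in Appendix E.

**Haar vectors.** Let $v\in\mathbb R^n$ have positive entries. Split the index set repeatedly into two parts of sizes as equal as possible. For each split, take a unit vector orthogonal to $v$ in the span of the restrictions of $v$ to the two parts.

These $n-1$ vectors form an orthonormal basis of $v^\perp$. Each coordinate belongs to at most $\lceil\log_2n\rceil$ of their supports. Supports at depth $d$ have size at most $\lceil n/2^d\rceil$. So for each integer $t\ge1$, fewer than $2n/t$ supports have size greater than $t$.

**Absorbing rows.** Suppose $R$ has orthonormal columns and $F^{\mathrm T}R=0$. For any $Y$ of matching size,
$$
(F+RY)^{\mathrm T}(F+RY)=F^{\mathrm T}F+Y^{\mathrm T}Y. \tag{5}
$$
Thus $F+RY$ has the same Gram matrix as $F$ and $Y$ stacked, with only as many rows as $F$. If the rows of $F,R,Y$ have at most $\kappa_F,\kappa_R,\kappa_Y$ non-zeros, the rows of $F+RY$ have at most $\kappa_F+\kappa_R\kappa_Y$.

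**Lower bound.** The Gram matrix of an $(N-1)\times N$ ETF is a multiple of $I-uu^{\mathrm T}$, where all entries of $u$ have absolute value $N^{-1/2}$. After changing column signs, all inner products between distinct columns are negative.

Every pair of columns must then have entries of opposite signs in some row. A row with at most $\kappa$ non-zeros accounts for at most $\kappa^2/4$ such pairs. Hence $(N-1)\kappa^2/4\ge\binom N2$, that is, $\kappa\ge\sqrt{2N}$.

**Upper bound.** We may assume that $N$ is large. Put $t=\lceil N^{1/4}\rceil$, and let $b$ be the largest integer with
$$
\binom b2+1\le N-\frac{2N}t .
$$
Then $b=\sqrt{2N}\,(1-O(N^{-1/4}))$.

Divide the coordinates into $b$ non-empty blocks of sizes $n_a\le\lceil N/b\rceil$. Let $u_a$ be the normalized indicator of block $a$, and put $v_a=\sqrt{n_a/N}$. Let $F$ have the $\binom b2$ rows
$$
v_{a'}u_a^{\mathrm T}-v_au_{a'}^{\mathrm T},\qquad a<a'.
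$$
Writing $J$ for the all-ones matrix, we have
$$
F^{\mathrm T}F=\sum_au_au_a^{\mathrm T}-J/N .
$$
Within each block, take the Haar vectors of the constant vector. The outer products of these $N-b$ *local* vectors sum to $I-\sum_au_au_a^{\mathrm T}$. Stacking them under $F$ gives the Gram matrix $I-J/N$.

It remains to reduce the number of rows. Identify a vector $z$ indexed by the pairs $a<a'$ with the skew-symmetric matrix $Z$ having these entries above its diagonal. Then $F^{\mathrm T}z=\sum_a(Zv)_au_a$.

Let $h_1,\dots,h_{b-1}$ be the Haar basis of $v^\perp$. The matrices
$$
h_ih_j^{\mathrm T}-h_jh_i^{\mathrm T},\qquad i<j,
$$
give $\binom{b-1}2$ orthonormal vectors in $\ker F^{\mathrm T}$. Use them as the columns of $R$. The entry at a pair $(a,a')$ can be non-zero only if one of $h_i,h_j$ is non-zero at $a$ and the other at $a'$. Therefore $\kappa_R\le\lceil\log_2b\rceil^2$.

At least $N-b-2N/t\ge\binom{b-1}2$ local vectors have support of size at most $t$. Choose $\binom{b-1}2$ of them as the rows of $Y$. Let $\Phi$ consist of $F+RY$ and the remaining local vectors.

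By (5), $\Phi^{\mathrm T}\Phi=I-J/N$. The number of rows is
$$
\binom b2+N-b-\binom{b-1}2=N-1,
$$
so $\mu(\Phi)=1/(N-1)=\underline\mu$. The number of non-zeros in any row is at most
$$
2\lceil N/b\rceil+t\lceil\log_2b\rceil^2=\sqrt{2N}+O(N^{1/4}\log^2N). \qquad∎
$$

## Appendix E. Proof of Theorem 4

**Show (P1).** Normalize the columns of $\Phi\in\mathcal S_\kappa$ and put $G=\Phi^{\mathrm T}\Phi$. Since $G$ has trace $N$ and rank at most $M$, we have $\|G\|_F^2\ge N^2/M$. At most $M\kappa(\kappa-1)$ off-diagonal entries of $G$ are non-zero. Hence
$$
\mu(\Phi)^2\ge\frac{N(N-M)}{M^2\kappa(\kappa-1)} .
$$
For $\kappa\le N$, the right side is at least $\underline\mu^2N^2/(\kappa^2M)$. Together with the ordinary Welch bound, this proves (P1).

**Hadamard expansion.** The upper bounds use a variant of the way Hadamard matrices enter Steiner ETFs [7]. Let $B$ have unit columns $\beta_e$ and at most $w$ non-zeros per row. Colour its columns with $d$ colours so that distinct columns of one colour are orthogonal.

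Let $H$ be an $n\times n$ orthogonal matrix with entries $\pm n^{-1/2}$. Let $H_i$ be the Kronecker product of $d$ factors, with $H$ in position $i$ and $I_n$ elsewhere. Replace each column $\beta_e$ of colour $i$ by the block $\beta_e\otimes H_i$.

Both dimensions are multiplied by $n^d$, and the columns remain unit vectors. For $i\ne j$, the entries of $H_i^{\mathrm T}H_j$ are $0$ or $\pm1/n$. The expanded matrix therefore has
$$
\text{at most }wn\text{ non-zeros per row and coherence at most }\mu(B)/n. \tag{6}
$$

**Show (P2).** Put $k=N-M$.

*Case 1: $k>M/16$.* Here $\underline\mu_\kappa\ge c\max\{M^{-1/2},N/(M\kappa)\}$. Set
$$
s=\Big\lfloor\min\Big\{\frac{\sqrt M}2,\frac{M\kappa}{4N}\Big\}\Big\rfloor .
$$
If $s=0$, then $\underline\mu_\kappa\ge c$, and any matrix in $\mathcal S_\kappa$ without zero columns suffices.

Otherwise we follow [8]. Choose a prime $q\in[M/(2s),M/s]$, so that $q\ge\sqrt M\ge s$ and $q^4\ge N$. Fix $s$ points of $\mathbb F_q$. Take $N$ distinct polynomials of degree at most three from $\lceil N/q\rceil$ cosets of the constant polynomials. Use as columns the indicators of their graphs over the $s$ points, and add zero rows until there are $M$ rows.

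Each row has at most $\lceil N/q\rceil\le4Ns/M\le\kappa$ non-zeros. Two graphs meet in at most three points, so the coherence is at most $3/s\le C\underline\mu_\kappa$.

*Case 2: $k\le M/16$.* Let $b\ge2$ be the largest power of two with $4b^2k\le M$. We first build a $(2b^2-1)\times2b^2$ matrix $B$ with at most $5b$ non-zeros per row and
$$
B^{\mathrm T}B=\begin{pmatrix}I&-J/b^2\\-J/b^2&I\end{pmatrix}. \tag{7}
$$

Divide each half of the coordinates into $b$ blocks of size $b$. Call their normalized indicators $u_a$ and $u'_{a'}$. Let $F$ have the $b^2$ rows $(u_a-u'_{a'})^{\mathrm T}/\sqrt b$. Stacking $F$ with the $2b(b-1)$ local Haar vectors gives the Gram matrix (7).

Let $h_i$ be the Haar vectors of the constant vector in $\mathbb R^b$. The $(b-1)^2$ vectors $h_i\otimes h_j$ are orthonormal and lie in $\ker F^{\mathrm T}$. They form the columns of a matrix $R$ with $\kappa_R\le(\log_2b)^2$.

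There are $b^2$ local vectors with support of size two. Absorb $(b-1)^2$ of them by (5). The number of remaining rows is
$$
b^2+2b(b-1)-(b-1)^2=2b^2-1,
$$
and each has at most $2b+2(\log_2b)^2\le5b$ non-zeros. This gives $B$.

The assumption on $\kappa$ implies $\kappa\ge5b$. Let $n$ be the largest power of two not exceeding $\min\{\sqrt k,\kappa/(5b)\}$. Apply (6) with the two halves in (7) as colour classes. The expanded matrix has $n^2$ more columns than rows and at most $\kappa$ non-zeros per row.

Take the direct sum of $\lceil k/n^2\rceil$ copies. It has at most $4b^2k\le M$ rows, and at least $k$ more columns than rows. Add an identity block to reach $M$ rows, and delete columns until $N$ remain. Since $b>\frac14\sqrt{M/k}$, the coherence is at most
$$
\frac1{b^2n}\le C\max\Big\{\frac{\sqrt k}M,\frac{\sqrt k}{\kappa\sqrt M}\Big\}\le C\underline\mu_\kappa .
$$

**Show (P3).** For integers $2\le s<m$, let $B$ be $s^{-1/2}$ times the simplicial boundary matrix from $s$-subsets to $(s-1)$-subsets of $\{1,\dots,m\}$. Put $w=m-s+1$ and $M_B=\binom m{s-1}$.

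The matrix $B$ has $M_B$ rows, each with $w$ non-zeros, and $M_Bw/s$ unit columns. Two columns share at most one row, so $\mu(B)\le1/s$. Exactness of the chain complex of a simplex gives
$$
\operatorname{rank}B=\binom{m-1}{s-1}=\frac{M_Bw}m .
$$
Let the columns of $Z$ be an orthonormal basis of $\ker B^{\mathrm T}$, which has dimension $M_B(s-1)/m$.

Apply (6), giving each column of $B$ its own colour. Append the columns of $Z\otimes I$. They are orthogonal to each other and to all expanded columns. The resulting matrix has at most $wn+M_B$ non-zeros per row and coherence at most $1/(sn)$. Its ratio of columns to rows is
$$
\frac ws+\frac{s-1}m .
$$

As $s\to\infty$ with $w/s\to x$, this ratio tends to $x+1/(1+x)$. That function is strictly increasing for $x>0$ and equals $\rho$ at $x=\gamma(\rho)$. Given $\epsilon>0$, we can therefore fix $s,m$ so that the ratio exceeds $\rho$ and $w/s\le\gamma(\rho)+\epsilon$.

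Paley's construction gives Hadamard matrices of order $q+1$ for all primes $q\equiv3\pmod4$, and consecutive such primes have ratio tending to one. As $\kappa\to\infty$, we can thus take $n=(1-o(1))\kappa/w$ with $wn+M_B\le\kappa$.

For each such $\kappa$ and all sufficiently large $M$, take the direct sum of as many copies as fit in $M$ rows. It has at least $\rho M$ columns. Add zero rows and delete surplus columns. The result satisfies
$$
\kappa\mu\le\frac{\kappa}{sn}\le(1+o(1))(\gamma(\rho)+\epsilon).
$$
Letting $\epsilon\to0$ completes the proof. ∎
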